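# Quantifying the Cost of a Validation Replicate

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign agreement between replicates can bound the Type S error of a high-throughput experiment without a noise model. Existing methods of this kind withhold a replicate from the selection of discoveries. We ask how much of this sacrifice is necessary. We require error control whenever the replicates are independent and identically distributed, each measurement has the wrong sign with probability at most one half, and dependence is confined to subexperiments. We measure power on sparse Gaussian data. For two replicates, we find the exact boundary for discovery as a function of the sparsity and the number of subexperiments. It always lies strictly below the signal strength that holding out requires, and over a wide region it equals the boundary for known noise. Outside that region, every procedure pays a price. A capture–recapture procedure with finite-sample error control attains the boundary. We also find the boundary for three or more replicates when subexperiments are numerous.

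## 1 Introduction

A replicate of an experiment can serve two purposes. It can be pooled with other replicates to reveal weaker effects, or it can be set aside to check conclusions drawn without it. In cell-perturbation experiments these purposes compete, because millions of effects may be measured only two or three times each [Subramanian et al., 2017, Srivatsan et al., 2020].

Loper et al. [2022] show what is gained by setting a replicate aside. They propose signs with a training replicate and compare them with the signs in a validation replicate. The expected agreement is the Reproducible Sign Rate (RSR). If each validation sign is at least as accurate as a coin flip, the proportion of wrong proposals, or Type S errors [Gelman and Tuerlinckx, 2000], is at most $2(1-\mathrm{RSR})$. Independence between subexperiments makes this bound estimable. Loper and Regier [2024] sharpen the confidence intervals and derive error control procedures. With two replicates, these procedures rank candidates using only half of the data.

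Stronger assumptions avoid this loss. If null statistics are independent and symmetric, the procedure of Barber and Candès [2015] matches the first-order power available with known noise [Arias-Castro and Chen, 2017]. Mirror statistics also use symmetry to combine two halves of a dataset [Dai et al., 2023], and Li et al. [2011] use a copula model. None of these guarantees covers a null measurement that is large and positive half of the time and slightly negative otherwise. Such a measurement has a fair sign, yet it looks like a replicated discovery in a quarter of all pairs of replicates.

A separate literature asks when repeated measurements identify a nonparametric mixture [Vandermeulen and Scott, 2019]. For example, Zheng and Zhou [2026] prove that one Gaussian pair determines the law of an infinite exchangeable sequence. These results concern exactly known distributions, so they do not say whether a few discoveries among many hypotheses can be certified from a finite experiment.

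We determine the signal strength that such certification requires (Section 2). Holding out costs a full replicate (Section 2.1). A different procedure uses every replicate for selection (Section 2.2). It validates only the effects with unusually extreme measurements, and infers how many true effects there are from how often extreme measurements recur. We compute its power (Section 2.3) and prove a matching lower bound (Section 2.4). With two replicates and $n$ hypotheses, validation is free to first order if there are at least $n^{1/5}$ true effects and $n^{1/10}$ subexperiments. With fewer effects, the boundary follows a circular arc (Section 3).

## 2 The cost of validation

Let $\theta_1,\dots,\theta_n$ be real parameters, partitioned into known subexperiments $I_1,\dots,I_m$. There are $k\ge2$ replicates, with $k$ fixed. Replicate $j$ reports a score $Z_{ij}$ for parameter $i$.

**Definition 1.** An experiment is *valid* if its replicates are independent and identically distributed, the subexperiments within each replicate are independent, and
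$$\theta_i\le0\implies\mathbb P(Z_{ij}>0)\le\tfrac12,\qquad \theta_i\ge0\implies\mathbb P(Z_{ij}<0)\le\tfrac12 .$$

The displayed condition is the validity condition of Loper et al. [2022], applied to the signs of the scores. Each parameter may have its own noise distribution, and dependence within a subexperiment is arbitrary.

A procedure, possibly randomized, returns $\hat Y\in\{-1,0,1\}^n$. Its $R$ nonzero entries are its discoveries.

**Definition 2.** The *Type S error proportion* is
$$V=\frac{|\{i:\hat Y_i\ne0,\ \hat Y_i\ne\operatorname{sign}(\theta_i)\}|}{\max(R,1)}.$$
For $q\in(0,1)$, a procedure has *level* $q$ if $\mathbb EV\le q$ in every valid experiment.

We compare such procedures on the sparse Gaussian model of Ingster [1997] and Donoho and Jin [2004]. This model is used only to measure power.

**Definition 3.** Fix $\beta\in(0,1)$, $r>0$ and $\kappa\in(0,1]$. Let $\epsilon=n^{-\beta}$ and $\mu=\sqrt{2r\log n}$. In the *benchmark*, the parameters are independent, equal to $\mu$ or $-\mu$ with probability $\epsilon/2$ each, and zero otherwise. Given the parameters, the scores are independent with $Z_{ij}\sim\mathcal N(\theta_i,1)$. There are $m=n^{\kappa+o(1)}$ subexperiments, each of size at most $n^{1-\kappa+o(1)}$. *Power* is the expected number of correct discoveries divided by $n\epsilon$.

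If the noise is known, one can average the replicates, and the boundary for discovery is $r=\beta/k$ [cf. Arias-Castro and Chen, 2017]. Our results concern the quantity
$$r_k^*(\beta,\kappa)=\max\left\{\frac\beta k,\ \left(\sqrt{\frac{\beta}{k-1}+d_*^2}-d_*\right)^2\right\},\qquad d_*=\sqrt{\min\left\{\kappa,\frac{1-\beta}{h}\right\}},\tag{1}$$
where $h=\max(2,k-1)$.

To interpret this formula, let
$$\gamma(d)=r+2d\sqrt r .$$
A score of $\mu+d\sqrt{2\log n}$ has likelihood ratio $n^{\gamma(d)}$ in favor of a positive effect. A fraction $n^{-d^2+o(1)}$ of the positive effects reach that score in a given replicate. The condition $r>r_k^*$ is equivalent to
$$kr>\beta\quad\text{and}\quad(k-1)\gamma(d_*)>\beta.\tag{2}$$
Thus $k$ typical scores, and also $k-1$ extreme scores, must overcome the prior odds against an effect. The number $d_*$ limits how extreme those scores may be.

### 2.1 Holding out costs a full replicate

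A *hold-out procedure* averages the first $k-1$ replicates and reports the sign of every average whose magnitude exceeds a threshold. The threshold may depend on all of the data, for instance through an estimated RSR curve.

**Proposition 1.** *If $r<\beta/(k-1)$, a hold-out procedure of level $q$ has power at most $q+o(1)$.*

*Proof.* Choose $r'$ with $r<r'<\beta/(k-1)$. With probability tending to one, the averages exceeding $\sqrt{2r'\log n}$ in magnitude include $o(n\epsilon)$ true effects and $n^{1-(k-1)r'+o(1)}\gg n\epsilon$ nulls. A higher threshold therefore yields $o(n\epsilon)$ correct discoveries. Any other threshold yields $V=1-o(1)$, so it can be chosen with probability at most $q+o(1)$. □

The same proof applies if discoveries that disagree with the validation sign are discarded, since this removes only about half of the nulls.

### 2.2 Recapture certifies discoveries that use every replicate

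We describe the procedure for positive discoveries. It will give a lower confidence bound on the number of parameters whose scores almost always exceed a positive threshold $t$. Validity forces these parameters to be positive. If they account for nearly all the candidates, few candidates can be errors.

To count them, we *tag* scores above a second threshold $u$. A population in which many members are tagged, but few are tagged twice, must be large. This is the capture–recapture principle, which yields lower bounds even when tagging probabilities are unequal [cf. Chao, 1987]. The following inequality combines it with a penalty for tags that fail to replicate.

**Lemma 1.** *Let $0<\delta<1/2$ and $\Gamma=(2/\delta)^{k-1}$. For $x\in[0,1]$ and $y\ge0$,*
$$g(x,y)\triangleq2x^{k-1}y-x^{k-2}y^2-(k-2)\delta x^k-\Gamma y^{k-1}(1-x)\ \le\ \mathbf 1\{x>1-\delta\}.$$

*Proof.* The first two terms sum to $x^k-x^{k-2}(x-y)^2\le1$, so $g\le1$. Now let $x\le1-\delta$. Then
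$$\Gamma y^{k-1}(1-x)\ge2y(2y/\delta)^{k-2}.$$
If $k=2$ or $x\le2y/\delta$, the right side is at least $2x^{k-1}y$. Otherwise $k\ge3$ and $2x^{k-1}y\le\delta x^k$. In either case $g\le0$. □

For $n\ge3$, set
$$\ell=\lceil\log n\rceil,\qquad\alpha=\frac q{12\ell^5},\qquad\delta=\frac{\alpha q}{3k}.$$
Consider the $\ell^5$ grid points $(t,u,w,K)$ with
$$t,u\in\{1,\dots,\ell\},\qquad w\in\{e^{-j/\ell}:1\le j\le\ell^2\},\qquad K\in\{e^j:1\le j\le\ell\}.$$
Here $w$ is a guess at the tagging probability of a true effect, and $K$ limits the influence of any one subexperiment. At each grid point, take the following steps.

1. Form *flags* $A_{ij}=\mathbf 1\{Z_{ij}\ge t\}$ and *tags* $B_{ij}=\mathbf 1\{Z_{ij}\ge u\}$.
2. Treat each replicate of each subexperiment separately. If it has more than $Kw^h$ tags, set all its tags to zero. If $k\ge3$ and it has more than $K$ flags, set all its flags to zero.
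3. Each term of $g$ is a constant times $k$ factors, each equal to $x$, $y$ or $1-x$. Define $\hat g_i$ by replacing the $j$th factor with $A_{ij}$, $B_{ij}/w$ or $1-A_{ij}$, respectively.
4. With $W_b=\sum_{i\in I_b}\hat g_i$, compute
$$L=\sum_bW_b-\frac1\ell\sum_b|W_b|-2\Gamma K\ell\log(1/\alpha).$$
5. Let $C_t=\{i:\min_jZ_{ij}\ge t\}$. The grid point *passes* if $L\ge(1-q/3)|C_t|$.

For two replicates, Step 3 reads
$$\hat g_i=\frac{2A_{i1}B_{i2}}w-\frac{B_{i1}B_{i2}}{w^2}-\frac{\Gamma B_{i1}(1-A_{i2})}w .$$

The *recapture procedure* declares the members of $C_t$ positive, using the smallest $t$ among the passing grid points. If no point passes, it makes no positive discoveries. It obtains negative discoveries by applying the same steps to $-Z$. It does not require knowledge of $\beta$ or $r$.

**Theorem 1.** *In every valid experiment with $n\ge3$, the recapture procedure satisfies $\mathbb P(V>2q/3)\le q/3$. In particular, it has level $q$.*

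*Proof.* Fix a grid point. Let $x_i=\mathbb EA_{i1}$ and $y_i=\mathbb EB_{i1}/w$, both computed after Step 2, and let $G=\{i:x_i>1-\delta\}$. Each $i\in G$ has $\mathbb P(Z_{ij}\ge t)>1-\delta>1/2$, and hence $\theta_i>0$.

Step 2 leaves the replicates independent and identically distributed, so $\mathbb E\hat g_i=g(x_i,y_i)$. Lemma 1 gives $\sum_b\mathbb EW_b\le|G|$.

Step 2 also bounds the four terms of $W_b$ in magnitude by $2K$, $K$, $(k-2)\delta K$ and $\Gamma K$. Hence $|W_b|\le2\Gamma K$. Let $\lambda=1/(2\Gamma K\ell)$, so that $|\lambda W_b|\le1/\ell\le1/2$. The $W_b$ are independent, and $e^{s-s^2}\le1+s$ for $|s|\le1/2$. Therefore
$$\mathbb E\exp\left(\lambda\sum_b\left(W_b-\frac{|W_b|}\ell\right)\right)\le\prod_b(1+\lambda\mathbb EW_b)\le e^{\lambda|G|}.$$
Markov's inequality yields $\mathbb P(L>|G|)\le\alpha$.

Each member of $G$ lies outside $C_t$ with probability at most $k\delta$. A second use of Markov's inequality yields
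$$\mathbb P\big(|G\setminus C_t|>q|G|/3\big)\le3k\delta/q=\alpha.$$

Take a union bound over these two events, the grid, and the two directions. With probability at least $1-4\ell^5\alpha=1-q/3$, every passing point satisfies
$$|G\cap C_t|\ge(1-q/3)|G|\ge(1-q/3)^2|C_t|\ge(1-2q/3)|C_t|.$$
On this event $V\le2q/3$. □

### 2.3 Power

**Theorem 2.** *Suppose $k=2$, or $k\ge3$ and $\kappa\ge1-1/k$. If $r>r_k^*(\beta,\kappa)$, the power of the recapture procedure tends to one for every fixed $q$.*

*Proof.* By (2), we can choose $d\in(0,d_*)$ such that $\gamma=\gamma(d)$ satisfies $(k-1)\gamma>\beta$. Let $s=n\epsilon/2$, and take
$$t=\lfloor\mu-\ell^{1/4}\rfloor,\qquad u=\lceil\mu+d\sqrt{2\log n}\rceil.$$
Choose $w$ within a factor $e^{1/\ell}$ of $\mathbb P(\mathcal N(\mu,1)\ge u)$, so that $w=n^{-d^2+o(1)}$. Choose $K$ within a factor $e$ of $se^{-\sqrt\ell}$. For large $n$, these choices lie on the grid.

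First ignore Step 2. A positive effect has $1-x\le e^{-\sqrt\ell/2}$ and $y=1+o(1)$. Any other parameter has $x\le n^{-r+o(1)}$ and $y\le n^{-\gamma+o(1)}$. These other parameters contribute at most $n^{1-kr+o(1)}$ in expectation to each of the first three terms of $\sum_i\hat g_i$. They contribute at most $n^{1-(k-1)\gamma+o(1)}$ to the fourth, because $\Gamma$ grows only as a power of $\ell$. Both contributions are $o(s)$. The expected magnitudes of the four terms are therefore
$$(2+o(1))s,\qquad(1+o(1))s,\qquad o(s),\qquad o(s).\tag{3}$$

We next check that Step 2 rarely changes anything. The expected number of tags in one replicate of one subexperiment is at most $n^{1-\kappa-d^2-\min(\gamma,\beta)+o(1)}$. The limit on tags is $n^{1-\beta-hd^2+o(1)}$, which grows polynomially because $d<d_*$. The limit exceeds the expectation by a power of $n$ if
$$\kappa>(\beta-\gamma)_++(h-1)d^2.$$
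For $k=2$, this holds because $\gamma>\beta$ and $d^2<\kappa$. For $k\ge3$, the right side is less than
$$\frac{k-2}{k-1}\beta+\frac{k-2}{k-1}(1-\beta)<1-\frac1k,$$
so it holds again. For $k\ge3$, the corresponding condition for flags is $\kappa>(\beta-r)_+$, which follows from $r>\beta/k$.

All these counts are binomial. By the Chernoff bound, Step 2 changes anything with probability at most $\exp(-n^c)$ for some $c>0$. The statistics are bounded by a power of $n$, so (3) remains true after Step 2.

It follows that $\sum_b\mathbb EW_b=(1+o(1))s$ and $\sum_b\mathbb E|W_b|=O(s)$. Moreover,
$$\operatorname{Var}\Big(\sum_bW_b\Big)\le2\Gamma K\sum_b\mathbb E|W_b|=o(s^2).$$
The last term of $L$ is $o(s)$, so $L/s\to1$ in probability. The count $|C_t|$ is binomial with mean $(1+o(1))s$. Hence this grid point passes with probability tending to one.

The sets $C_t$ are nested, so the reported set then contains this $C_t$, which includes all but $o_{\mathbb P}(s)$ of the positive effects. The same argument applies to negative effects. □

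### 2.4 Optimality

Below the boundary, the benchmark can be imitated by valid experiments in which many apparent effects have the wrong sign.

**Theorem 3.** *Let $k\ge2$ and $\kappa\in(0,1]$. If $r<r_k^*(\beta,\kappa)$, every sequence of level-$q$ procedures has power at most $3q+o(1)$.*

We first describe the imitations. Throughout this section $n$ is large, and products and powers of measures denote tensor products. Let
$$N=\mathcal N(0,1),\qquad S=\mathcal N(\mu,1),\qquad P=(1-\epsilon)N^k+\epsilon S^k.$$
In the benchmark, the $k$ scores of a parameter are drawn from $P$ and then jointly negated with probability $1/2$.

In an *imitation*, each parameter independently receives a random type of one of two kinds.

- A *fresh* type is a law on $\mathbb R$, from which the scores are drawn independently.
- A *tabulated* type is a vector in $\mathbb R^M$. Each replicate of each subexperiment independently draws one uniform column from $\{1,\dots,M\}$. All its tabulated parameters report their entries in that column.

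The column acts as a batch effect. We set $\theta_i$ to the smallest median of the resulting score distribution. Finally, we negate both the type and $\theta_i$ with probability $1/2$. Conditional on the types, this is a valid experiment.

Tabulated vectors will be drawn from an exchangeable measure, with $M=\lceil m\log n\rceil$. With probability at least $1-k^2/\log n$, no subexperiment draws the same column twice. This is the comparison of sampling with and without replacement used by Diaconis and Freedman [1980]. Conditional on that event, the parameters' score vectors are independent with a common law. Write $P'$ for this law before negation.

For $d\in(0,\infty]$, let $T$ be $S$ conditioned on not exceeding $\mu+d\sqrt{2\log n}$. The probability removed is $\tau\le n^{-d^2}$. Set
$$\epsilon_0=(1-1/\log n)\epsilon,\qquad Q=\tfrac12\epsilon_0T^k,\qquad\psi(s)=\min(|s|,s^2).$$
We will use the inequalities $\psi(s+s')\le4\psi(s)+4\psi(s')$ and $\psi(s)\le|s|^p$ for $1\le p\le2$.

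**Lemma 2.** *Fix $d$. Suppose there are imitations in which the fresh types with $\theta\le0$ contribute a measure at least $Q$ to $P'$, and*
$$\int\psi\left(\frac{d(P'-P)}{dN^k}\right)dN^k=o(1/n).\tag{4}$$
*Then level-$q$ procedures have power at most $3q+o(1)$.*

*Proof.* We attach a hidden mark $J_i\in\{-1,0,1\}$ to each parameter. Before negation, the part $Q$ of the score distribution receives mark $1$ and the rest receives mark $0$. Marks are negated along with scores.

In the imitation, take $Q$ from the fresh types with $\theta\le0$. In the benchmark, take it from $\epsilon S^k$. There, a true effect is marked with probability
$$c_n=\frac{\epsilon_0}{2\epsilon(1-\tau)^k}\to\frac12$$
if all its scores, before negation, are below the truncation point. Otherwise it is unmarked.

For nonnegative densities, $(\sqrt f-\sqrt{f'})^2\le\min\{|f-f'|,(f-f')^2/f\}$. Since $P-Q\ge N^k/2$, condition (4) shows that the two laws of one marked score vector have squared Hellinger distance $o(1/n)$. The two marked datasets are therefore at total variation distance $o(1)$.

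Let $X=|\{i:\hat Y_i=J_i\ne0\}|/\max(R,1)$. In the imitation, $X\le V$, so $\mathbb EX\le q$. Hence $\mathbb EX\le q+o(1)$ in the benchmark.

In the benchmark, each discovery is an error, a correct discovery eligible for marking, or a true effect with a score beyond the truncation point. The expected number of the last kind is at most $k\tau n\epsilon$. Averaging over the marks gives, for every $\zeta>0$,
$$\mathbb P(R>\zeta n\epsilon)\le\mathbb EV+\frac{\mathbb EX}{c_n}+\frac{k\tau}\zeta\le3q+o(1).$$
The number of true effects divided by $n\epsilon$ tends to one in $L^1$. Power is thus at most $\zeta+3q+o(1)$, and $\zeta$ is arbitrary. □

*Proof of Theorem 3.* For finite $d$, let $\eta=n^{-\gamma(d)}/2$. The likelihood ratio $dS/dN$ is at most $n^{\gamma(d)}$ below the truncation point, so
$$\eta T\le N.\tag{5}$$
We verify the conditions of Lemma 2 in four cases.

**Case 1: $r<\beta/k$.** Choose $d>0$ with $k\gamma(d)<\beta$. By (5), $Q\le(1-\epsilon)N^k$. The benchmark is its own imitation, with $Q$ taken from the nulls.

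In the remaining cases $r\ge\beta/k$, so $r<r_k^*$ means $(k-1)\gamma(d_*)<\beta\le kr$.

**Case 2: $k\ge3$ and $d_*^2=(1-\beta)/(k-1)$.** Let $a=\sqrt{(k-1)r}$ and $s=\sqrt{1-\beta}$. Our assumptions give $a+s<1$ and $a^2\ge2\beta/3$. They also give $2as<\beta-a^2\le a^2/2$. Thus $s<1/4$, and $1/2<a<1$.

Take $d=\infty$. Let $N_-$ be $N$ conditioned to be negative, and let $F=(S+N_-)/2$. The smallest median of $F$ is nonpositive. Use fresh types with
$$P'=(1-2^k\epsilon)N^k+2^k\epsilon F^k.$$
The second term dominates $\epsilon S^k\ge Q$.

The term $\epsilon S^k$ cancels in $P'-P$. Each remaining term has a coefficient of order $\epsilon$ and at most $k-1$ factors $S$. Its other factors are bounded by $2N$. Now $\int(dS/dN)^p\,dN=n^{rp(p-1)}$. Taking $p=1/a$ bounds the integral in (4) by a constant times
$$n^{-\beta p+a^2p(p-1)}=n^{1-a-\beta/a}.$$
This is $o(1/n)$, because $a+s<1$ implies $2a-a^2<\beta$.

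**A decomposition for the last two cases.** Choose $d>d_*$ with $(k-1)\gamma(d)<\beta$. Then $\epsilon=o(\eta^{k-1})$. Since $\beta\le kr$, we also have $d^2<r/4$.

By (5), $N=\eta T+(1-\eta)H$ for a probability measure $H$. The law $T$ puts at most half its mass on negative values, so $H$ puts at least half there. Let $H_-$ be $H$ conditioned to be negative, and define
$$\Delta=T-H,\qquad D=H-H_-,\qquad F_\pm=H+\tfrac12(\Delta\pm D).$$
The measures $\Delta$ and $D$ have total mass zero, and $|D|\le H$. Hence $F_\pm=(T+H\pm D)/2$ are probability measures. The law $F_-=(T+H_-)/2$ has a nonpositive smallest median, and $2^{k-1}\epsilon_0F_-^k\ge Q$.

Let $E^{(k)}_{jl}$ be the sum of all $k$-fold products with $j$ factors $\Delta$, $l$ factors $D$, and remaining factors $H$. Expanding gives
$$2^{k-1}(F_+^k+F_-^k)-T^k=\sum_{j+l\le k}c_{jl}E^{(k)}_{jl},\qquad c_{jl}=2^{k-j-l}\mathbf 1\{l\text{ even}\}-\mathbf 1\{l=0\}.\tag{6}$$
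Every nonzero coefficient has $j+l/2\le k-1$. We will replace most true effects by the fresh types $F_\pm$, and adjust the nulls to hide the difference (6).

**Case 3: $k=2$ and $d_*^2=(1-\beta)/2$.** Here $d_*^2<r/4<\beta/4$, so $\beta>2/3$. Define $T'$, $v$ and $x$ by
$$\epsilon S=\epsilon_0T+(\epsilon-\epsilon_0)T',\qquad v=1-\epsilon-3\epsilon_0,\qquad vx=(1-\epsilon)\eta-\epsilon_0.$$
The measure $T'$ is a probability measure because $\tau\le1/\log n$. Also, $x=\eta+O(\epsilon)$ lies in $[0,1]$ because $\epsilon=o(\eta)$. Use fresh types with
$$P'=v(H+x\Delta)^2+2\epsilon_0(F_+^2+F_-^2)+(\epsilon-\epsilon_0)T'^2.$$
For $k=2$, the right side of (6) is $3H^2+H\Delta+\Delta H+D^2$. Since $N=H+\eta\Delta$, we obtain
$$P'-P=\epsilon_0D^2+O(\epsilon\eta)\Delta^2+\epsilon_0(\log n)(T-S)^2.$$
We have $|D|\le2N$ and $|\Delta|\le3N/\eta$. The first two terms therefore contribute $O(\epsilon^2)=o(1/n)$ to (4). The last has total variation norm at most $4\epsilon\tau^2\log n$. This is $o(1/n)$ because $\beta+2d^2>1$.

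**Case 4: $d_*^2=\kappa$.** Since $\kappa<d^2<r/4$, we have $M\tau\le1/\log n$ and $M\le\eta^{-1/2}$. Give each fresh type $F_\pm$ weight $2^{k-1}\epsilon_0$. Draw tabulated types from the exchangeable measure
$$\Lambda=\left[\epsilon S^M-\epsilon_0T^M\right]+\Big[(1-\epsilon)N^M-\epsilon_0\sum_{j+l\le k}c_{jl}E^{(M)}_{jl}\Big].$$
Because $\Delta$ and $D$ have mass zero, every $k$-coordinate marginal of $E^{(M)}_{jl}$ equals $E^{(k)}_{jl}$. By (6), the weights sum to one and $P'=P$ exactly. It remains to show that $\Lambda\ge0$.

The first bracket is nonnegative because $S\ge(1-\tau)T$ and $(1-\tau)^M\ge\epsilon_0/\epsilon$.

For the second bracket and $U\subseteq\{1,\dots,M\}$, let $\Pi_U$ be the product with factors $T$ on $U$ and $H$ elsewhere. Since $M\eta\to0$,
$$N^M=\sum_U\eta^{|U|}(1-\eta)^{M-|U|}\Pi_U\ge\tfrac12\sum_U\eta^{|U|}\Pi_U.$$
Using $|\Delta|\le T+H$ and $|D|\le H$, and counting the placements of the factors, we find
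$$|E^{(M)}_{jl}|\le\sum_{|U|\le j}M^{j-|U|+l}\,\Pi_U\le2\eta^{-j-l/2}N^M.$$
The subtracted sum is thus bounded in magnitude by $O(\epsilon\eta^{-(k-1)})N^M=o(1)N^M$. The second bracket is nonnegative.

These cases exhaust the possibilities in (1). □

Theorems 1–3 combine to give our main result.

**Corollary 1.** *Let $k=2$, or let $k\ge3$ and $\kappa\ge1-1/k$. Fix $q<1/3$. A level-$q$ procedure with power tending to one exists if $r>r_k^*(\beta,\kappa)$, and none exists if $r<r_k^*(\beta,\kappa)$.*

The lower bound also constrains high-probability guarantees, since $\mathbb P(V>q_1)\le q_2$ implies $\mathbb EV\le q_1+q_2$.

## 3 Case studies

We evaluate the boundary for the replicate counts used in practice. These calculations are asymptotic and use no experimental data.

### 3.1 Two replicates

Formula (1) gives $r_2^*<\beta$ for every $\kappa>0$, so holding out is never optimal. The boundary equals the known-noise value $\beta/2$ exactly when
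$$\beta\le4/5\quad\text{and}\quad\kappa\ge\beta/8.$$
Once $\kappa\ge1/10$, additional independence has no first-order value, and
$$r_2^*=\max\left\{\beta/2,\ 1-\sqrt{1-\beta^2}\right\}.$$
As $\kappa\to0$, the boundary rises to the hold-out value $\beta$.

| $\beta$ | Known noise | $r_2^*$, $\kappa\ge0.1$ | $r_2^*$, $\kappa=0.01$ | Needed by hold-out |
|---|---|---|---|---|
| 0.5 | 0.250 | 0.250 | 0.377 | 0.500 |
| 0.8 | 0.400 | 0.400 | 0.640 | 0.800 |
| 0.9 | 0.450 | 0.564 | 0.729 | 0.900 |

The two constraints on $d_*$ have different causes. The constraint $2d^2<1-\beta$ ensures that some true effects are tagged twice. The constraint $d^2<\kappa$ keeps the tagging probability above $1/m$. Rarer tags could be produced by batch conditions that never recur in the observed replicates.

For scale, the Sci-Plex design considered by Loper et al. [2022] has 188 drugs and 12,207 genes. Treating drugs as subexperiments gives $\log m/\log n\approx0.36$.

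### 3.2 Three or more replicates

For $k\ge3$ and $\kappa\ge1-1/k$,
$$r_k^*=\max\left\{\frac\beta k,\ \frac{(1-\sqrt{1-\beta})^2}{k-1}\right\}.$$
The second term is larger only when $\beta>1-(2k-1)^{-2}$, which is $\beta>24/25$ for three replicates. In that range, its numerator is the boundary for detecting that any effects exist [Ingster, 1997, Donoho and Jin, 2004].

Model-free discovery therefore has two requirements. All $k$ replicates must suffice to *locate* the effects, and $k-1$ replicates must suffice to *detect* their presence. Holding out requires $k-1$ replicates to locate them.

This rule fails for $k=2$. When $\beta>4/5$, the circular arc lies strictly above both $\beta/2$ and the detection boundary.

## 4 Discussion

A replicate need not be withheld to obtain model-free Type S error control. With two replicates, the required squared effect size can be as little as half of what holding out requires. The price cannot always be removed, however, and Corollary 1 gives its first-order value.

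The improvement relies on identically distributed replicates. The RSR bound needs no such assumption, and it still applies when proposals come from another technology. Theorem 3 also constrains procedures designed for that broader setting, but Theorem 1 does not extend to it.

Three questions remain open. First, for $k\ge3$ and $\kappa<1-1/k$, we have proved only that (1) is a lower bound. Second, the boundary is specific to the Gaussian benchmark, although the error guarantee is not, and other noise tails may give other boundaries. Third, the recapture procedure carries large logarithmic factors, chosen to keep the proofs short. It would need much tighter calibration to be useful at the size of current screens.

## References

Ery Arias-Castro and Shiyun Chen. Distribution-free multiple testing. *Electronic Journal of Statistics*, 11(1), 2017.

Rina Foygel Barber and Emmanuel J. Candès. Controlling the false discovery rate via knockoffs. *The Annals of Statistics*, 43(5), 2015.

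Anne Chao. Estimating the population size for capture-recapture data with unequal catchability. *Biometrics*, 43(4), 1987.

Chenguang Dai, Buyu Lin, Xin Xing, and Jun S. Liu. False discovery rate control via data splitting. *Journal of the American Statistical Association*, 118(544), 2023.

Persi Diaconis and David Freedman. Finite exchangeable sequences. *The Annals of Probability*, 8(4), 1980.

David Donoho and Jiashun Jin. Higher criticism for detecting sparse heterogeneous mixtures. *The Annals of Statistics*, 32(3), 2004.

Andrew Gelman and Francis Tuerlinckx. Type S error rates for classical and Bayesian single and multiple comparison procedures. *Computational Statistics*, 15(3), 2000.

Yuri I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6(1), 1997.

Qunhua Li, James B. Brown, Haiyan Huang, and Peter J. Bickel. Measuring reproducibility of high-throughput experiments. *The Annals of Applied Statistics*, 5(3), 2011.

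Jackson Loper, Robert Barton, Meena Subramaniam, Maxime Dhainaut, and Jeffrey Regier. Quantifying the reproducibility of cell-perturbation experiments. arXiv:2208.01745, 2022.

Jackson Loper and Jeffrey Regier. Model-free error assessment for breadth-first studies, with applications to cell-perturbation experiments. Revised version of arXiv:2208.01745, 2024.

Sanjay R. Srivatsan et al. Massively multiplex chemical transcriptomics at single-cell resolution. *Science*, 367(6473), 2020.

Aravind Subramanian et al. A next generation connectivity map: L1000 platform and the first 1,000,000 profiles. *Cell*, 171(6), 2017.

Robert A. Vandermeulen and Clayton D. Scott. An operator theoretic approach to nonparametric mixture models. *The Annals of Statistics*, 47(5), 2019.

Yushu Zheng and Qi Zhou. Gaussian rigidity for infinite exchangeable sequences. arXiv:2606.25976, 2026.
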